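# Mixed Equilibria in Principal–Two-Agent Models: A Sharp Threshold for Linear Contracts, and the First Best under Volatility Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator offers public contracts, written on output alone, to two firms with exponential utilities and linear–quadratic costs. We allow the firms to randomize privately. Efforts and payments are unbounded, and the regulator selects the equilibrium. Under drift control, with a risk-neutral regulator, we find a sharp threshold. Let $\kappa_i$ be the product of firm $i$'s risk aversion, cost curvature and residual output variance. If some $\kappa_i\ge1$, or if an explicit interaction coefficient vanishes, then every equilibrium of every contract is pure and linear contracts are optimal. Otherwise, unless linear contracts are already first best, mixed equilibria beat them on long horizons by an amount proportional to the horizon. We then turn to the renewable investment model of Aïd, Kemper and Touzi, where volatility can be made arbitrarily small at a cost. There, for every nonzero congestion cost and every horizon, the regulator's value over mixed equilibria equals the first best.

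*JEL classification:* C72, C73, D86, Q28.

*Keywords:* Principal–agent problem, moral hazard, mixed strategies, linear contracts, volatility control, market structure.

## 1 Introduction

This paper asks whether linear contracts remain optimal when a principal faces two agents who may toss coins. With one agent, Holmström and Milgrom (1987) showed that continuous control of a Brownian output defeats the extreme penalty schemes of Mirrlees (1999) and makes linear contracts optimal. Sannikov (2008) and Cvitanić, Possamaï and Touzi (2018) developed this into a general method. Koo, Shim and Sung (2008), Elie and Possamaï (2019) and Hubert (2023) carried it to several agents.

Aïd, Kemper and Touzi (2023), henceforth AKT, apply the method to a regulator who wants renewable investment and stable production. Their central question is whether she is better served by two interacting firms than by one. For two firms they optimize within a class of contracts, and leave open whether this class attains the full value.

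The multi-agent analyses above use pure strategies. The restriction looks harmless, because costs are strictly convex and each agent's Hamiltonian has a unique maximizer. We show that it can decide the answer.

Our first result concerns two agents with quadratic costs who control the drifts of their own outputs, and a risk-neutral principal. It includes the relative performance model of Holmström and Milgrom (1990), in which the agents are linked only by correlated noise. Theorem 3.1 determines exactly for which parameters linear contracts are optimal at every horizon once mixed equilibria are admitted. With separate costs and correlated noise, the condition is that at least one agent's classical piece rate be at most one half.

Our second result concerns the model of AKT. Theorem 3.2 shows that, for any nonzero congestion cost, mixed equilibria remove the whole cost of moral hazard in the limit. Consequently two firms are better for the regulator than one firm with the same risk aversion, even if that firm's efforts were observable. Both constructions use unbounded efforts and penalties, and the regulator's choice of equilibrium.

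The mechanism is as follows. A risk-averse firm weighs outcomes by marginal utility. If its rival randomizes with full support, however small the variance, the contract can place heavy weight on outcomes in which the rival's effort was extreme. This changes the firm's perceived marginal cost, and so provides incentives without exposing it to its own output. The difficulty is that the rival must be exactly indifferent among all its efforts despite a strictly convex cost. Each firm's indifference has to be sustained by the other's randomization.

That randomization can strengthen incentives is an old idea. Legros and Matthews (1993) use rare extreme actions in partnerships, and Kandori (2003) combines randomization with reports. Rahman and Obara (2010), Rahman (2012) and Cacciamani et al. (2024) use private recommendations. Babaioff, Feldman and Nisan (2010) show that mixed equilibria can help a principal with binary actions. Private strategies in repeated games are studied by Mailath, Matthews and Sekiguchi (2002) and Kandori and Obara (2006), and mixed strategies in Brownian games by Bernard and Frei (2016). We borrow two further ideas: reading marginal utilities as beliefs (Nau, 2015), and making a report affect only the other player's payment (Kandori and Matsushima, 1998). Recent work on volatility control (Chiusolo and Hubert, 2024; Chiusolo et al., 2026) identifies which contracts suffice for a single agent. To our knowledge, the threshold and the first-best result below are new. They need no mediator, private offer or signal other than output.

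Section 2 describes the model and Section 3 states the results. Section 4 contains the identity on which both constructions rest. Sections 5 and 6 treat drift control and volatility control. Section 7 concludes, and Appendix A completes the proofs.

## 2 Two firms with private randomization

### 2.1 Controlled dynamics and cost of effort

Throughout, $i\in\{1,2\}$ and $j=3-i$. The output $X$ is the canonical process on $C([0,T];\mathbb R^2)$, with $X_0=0$. We study two specifications, driven by a standard two-dimensional Brownian motion $\mathsf W$.

**Drift control (DC).** For a constant positive definite matrix $\Sigma$,
$$dX_t=a_t\,dt+\Sigma^{1/2}d\mathsf W_t .$$

**Drift and volatility control (DVC).**
$$dX^i_t=a^i_t\,dt+b^i_t\,d\mathsf W^i_t,\qquad b^i_t\in(0,\bar b_i].$$

Firm $i$ chooses $a^i\in\mathbb R$, and also $b^i$ in (DVC). Its flow cost is $g_i(a)+\phi_i(b^i)$, where
$$g_i(a)=l_ia_i+\tfrac12q_ia_i^2+\tfrac12\epsilon a_1a_2,\qquad q_i>0,\quad q_1q_2>\epsilon^2 .$$
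In (DC), $\phi_i=0$. In (DVC), $\phi_i\ge0$ is continuous and $\phi_i(0+)=\infty$. We write $g=g_1+g_2$, and denote firm $i$'s marginal cost by
$$z_i(a)=l_i+q_ia_i+\tfrac12\epsilon a_j .$$

### 2.2 Contracts and equilibria

A *pure strategy* is a bounded predictable functional $a^i$ of $X$. In (DVC) it also specifies a predictable $b^i$ that is bounded away from zero. The bounds may depend on the strategy. A *mixed strategy* is a measurable family of pure strategies, indexed by a private draw $r_i$ made at time $0$. The draws are independent of each other and of the noise. As in AKT, a firm observes neither its rival's effort nor its own realized congestion cost.

Every profile, including one that results from a deviation, must give for almost all $(r_1,r_2)$ a weak solution that is unique in law on each $[0,t]$. By Girsanov's theorem this is automatic in (DC), and depends only on the volatilities in (DVC). We impose no reaction lag.

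A *contract* is a publicly known pair of real Borel functions $\xi_i(X)$. Firm $i$ has risk aversion $\eta_i>0$ and minimizes
$$\Phi_i=\mathbb E\exp\Big(-\eta_i\Big(\xi_i-\int_0^T\big(g_i(a_t)+\phi_i(b^i_t)\big)dt\Big)\Big).$$

**Definition 2.1.** A profile of mixed strategies is an *equilibrium* if each $\Phi_i$ is finite and cannot be lowered by a unilateral deviation. It is *accepted* if $\Phi_i\le e^{-\eta_iR_i}$, where $R_i$ is firm $i$'s reservation value. It is *pure* if, up to null sets, the strategies do not depend on the draws.

### 2.3 The regulator's problem

Let $R=R_1+R_2$. The suprema below run over contracts and accepted equilibria. In (DC), $w\in\mathbb R^2$ is constant and
$$\mathcal V^{\rm DC}=\sup\ \mathbb E\,[\,w\cdot X_T-\xi_1-\xi_2\,],$$
where $X_T,\xi_1,\xi_2$ must be integrable in equilibrium. In (DVC), $w:[0,T]\to\mathbb R^2$ is continuous, $h\ge0$, $\eta_P>0$, and
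$$\mathcal V^{\rm DVC}=\sup\ -\frac1{\eta_P}\log\mathbb E\exp\Big(-\eta_P\Big(\int_0^Tw\cdot dX-\frac h2\langle X^1+X^2\rangle_T-\xi_1-\xi_2\Big)\Big).$$

**Remark 2.2.** The dynamics and payoffs of AKT reduce to (DVC). Let $\tilde X^i$ be their production, $\delta_i$ its depreciation rate and $k_i$ its social value. Put
$$X^i=\tilde X^i-\tilde X^i_0+\delta_i\int_0^\cdot\tilde X^i\,dt,\qquad w_i(t)=k_i\int_t^Te^{-\delta_i(s-t)}ds .$$
Then $\int_0^Tk_i\tilde X^i\,dt=w_i(0)\tilde X^i_0+\int_0^Tw_i\,dX^i$. Sales revenue is a function of $X$ and is absorbed in $\xi_i$. Their two noise sources per technology enter only through the total volatility $b^i$, whose least cost is $\phi_i(b^i)$. We do not impose their uniform exponential moment condition on contracts.

## 3 Main results

Define
$$\sigma_i^2=\frac1{(\Sigma^{-1})_{ii}},\qquad \kappa_i=\eta_iq_i\sigma_i^2,\qquad \lambda_i=\tfrac12\eta_i\epsilon-(\Sigma^{-1})_{12}. \tag{3.1}$$
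Here $\sigma_i^2$ is the variance rate of $X^i$ given $X^j$. The coefficient $\lambda_i$ combines interaction through costs and through correlated noise. Let
$$H(\theta_1,\theta_2)=\max_{a\in\mathbb R^2}\Big\{w\cdot a-g(a)-\frac12\sum_i\theta_i\,\eta_i\sigma_i^2z_i(a)^2\Big\}.$$
The rates of surplus in the first best and under linear contracts are $H^{\rm fb}=H(0,0)$ and $H^{\rm lin}=H(1,1)$.

**Theorem 3.1 (Threshold for linear contracts).** *Consider (DC).*

*(i) If $\lambda_1\lambda_2=0$ or $\max(\kappa_1,\kappa_2)\ge1$, every equilibrium of every contract is pure. Moreover $\mathcal V^{\rm DC}=TH^{\rm lin}-R$, and contracts affine in $X_T$ attain this value.*

*(ii) If $\lambda_1\lambda_2\ne0$ and $\max(\kappa_1,\kappa_2)<1$, there is a constant $C$ such that, for all $T\ge3$,*
$$\mathcal V^{\rm DC}\ge TH^{\rm mix}-R-C\sqrt T,\qquad H^{\rm mix}:=\max\Big\{H\Big(0,\frac1{1-\kappa_2}\Big),\,H\Big(\frac1{1-\kappa_1},0\Big)\Big\}.$$
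*Moreover $H^{\rm mix}>H^{\rm lin}$ whenever $H^{\rm lin}<H^{\rm fb}$.*

**Proof.** See Appendix A.1 for (i) and Section 5 for (ii).

Thus, when moral hazard has a cost, linear contracts are optimal at every horizon if and only if the condition in (i) holds. Appendix A.1 also shows that, for all parameters, pure equilibria never give more than $TH^{\rm lin}-R$ in our class of contracts. The gain in (ii) is therefore due to mixing.

In (ii), one firm's risk premium disappears to leading order, while the other's is multiplied by $1/(1-\kappa_j)$. For example, take symmetric firms with $\epsilon=l_i=0$, $\kappa<1$ and any nonzero correlation. The classical piece rate is $1/(1+\kappa)$, and linear contracts lose the fraction $\kappa/(1+\kappa)$ of the first-best surplus. Mixed equilibria lose at most $\kappa/2$ in the long run.

For (DVC), let $1/\bar\eta=1/\eta_P+1/\eta_1+1/\eta_2$ and
$$\mathcal V^{\rm fb}=\int_0^T\max_{a,b}\Big\{w(t)\cdot a-g(a)-\sum_i\Big(\phi_i(b_i)+\tfrac12\big(h+\bar\eta\,w_i(t)^2\big)b_i^2\Big)\Big\}dt-R. \tag{3.2}$$
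This is the regulator's value when she dictates all efforts.

**Theorem 3.2 (First best).** *In (DVC), if $\epsilon\ne0$, then $\mathcal V^{\rm DVC}=\mathcal V^{\rm fb}$ for every $T>0$.*

**Proof.** See Section 6.

**Corollary 3.3 (Market structure comparison).** *In (DVC), let $\epsilon\neq0$. Consider a single firm that operates both technologies, with reservation value at least $R$ and risk aversion $\eta_A$ satisfying $1/\eta_A\le1/\eta_1+1/\eta_2$. Then $\mathcal V^{\rm DVC}$ is at least the regulator's first-best value with that firm. It is strictly larger if $\eta_A=\eta_1=\eta_2$ and $w\not\equiv0$.*

**Proof.** The single firm's first best is at most (3.2) with $1/\bar\eta$ replaced by $1/\eta_P+1/\eta_A$. Expression (3.2) decreases in $\bar\eta$, strictly so if $w\not\equiv0$. $\square$

The corollary concerns mixed equilibria. It neither uses nor implies the comparison that AKT state for pure ones.

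Theorem 3.2 also shows that, for $\epsilon\ne0$, the class of AKT does not attain the full value once mixed equilibria are admitted. By their Section 5.2, the value of that class is (3.2) with $\bar\eta w_i^2$ replaced by
$$\min_y\big\{\eta_iz_i(a)^2+\eta_jy^2+\eta_P(w_i-z_i(a)-y)^2\big\}.$$
This exceeds $\bar\eta w_i^2$ unless $\eta_iz_i(a)=\bar\eta w_i$. In their model $w(T)=0$ and $l_i>0$. The efficient effort at $T$ therefore satisfies $a\ne0$ and $z_i(a)=-\frac12\epsilon a_j$, so there is a strict gap near $T$.

These results have limitations. The equilibrium efforts have Gaussian tails, and the contracts impose very large penalties on very rare events. The firms are indifferent among their draws, and we do not claim that the equilibrium is unique. Nor do we claim that the supremum in Theorem 3.2 is attained.

## 4 Contracts that make a firm indifferent

Fix a deterministic, piecewise constant drift $\alpha$. In (DVC), fix also a deterministic, piecewise constant volatility schedule $(\sigma_1,\sigma_2)$, and use (3.1) with $\Sigma=\mathrm{diag}(\sigma_1^2,\sigma_2^2)$. Let $\mathbb P^0$ be the resulting law of $X$. Under $\mathbb P^0$, the processes
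$$dW^i=\sigma_i\big(\Sigma^{-1}(dX-\alpha\,dt)\big)_i$$
are standard Brownian motions with correlation $\varrho=\sigma_1\sigma_2(\Sigma^{-1})_{12}$. The Brownian motion $\bar W^i=(W^j-\varrho W^i)/\sqrt{1-\varrho^2}$ is independent of $W^i$.

Put $K_i=\eta_iq_i$ and $e_i=\eta_iz_i(\alpha)$. For bounded predictable $u=(u^1,u^2)$, Girsanov's formula and an expansion of $g_i$ give
$$\frac{d\mathbb P^{\alpha+u}}{d\mathbb P^0}\,e^{\eta_i\int_0^Tg_i(\alpha+u)dt}=\Lambda_i(u^j)\,\exp\Big(I^i_T(u^i)+\lambda_i\int_0^Tu^iu^j\,dt\Big), \tag{4.1}$$
where
$$I^i_t(u)=\int_0^t\frac u{\sigma_i}dW^i+\int_0^t\Big(e_iu-\frac{1-\kappa_i}{2\sigma_i^2}u^2\Big)ds,$$
$$\log\Lambda_i(u)=\int_0^Tu\Big(\frac{dW^j}{\sigma_j}+\tfrac12\eta_i\epsilon\alpha_i\,dt\Big)-\int_0^T\frac{u^2}{2\sigma_j^2}dt+\eta_i\int_0^Tg_i(\alpha)\,dt .$$

We look for equilibria of the form $a^i=\alpha_i+r_iF^i$, with $r_i$ Gaussian and $F^1,F^2$ bounded predictable functionals of $X$. Set
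$$m_t=\int_0^tF^1F^2\,ds .$$
We always take $F^1=F^2=1$ on an initial interval, and keep $m$ bounded away from zero afterwards.

For firm $i$, whose index we drop from the new processes, we seek bounded predictable $\gamma,\beta$ and a process $\Pi$ on $(0,T]$, with $t\Pi_t$ bounded, such that
$$\gamma=\sigma_i\Big(K_i\frac{F^i}m+\Pi F^j\Big),\qquad \dot\Pi=K_i\Big(\frac{F^i}m\Big)^2-\gamma^2-\beta^2 . \tag{4.2}$$
Given a number $\mu_0$ and a predictable process $\zeta$, define
$$d\mu=-\gamma\,(dW^i+Z\,dt)+\beta\,(d\bar W^i+\zeta\,dt),\qquad Z=\sigma_i(e_i+\mu F^j), \tag{4.3}$$
$$Y_t=\int_0^t(Z\,dW^i+\zeta\,d\bar W^i)+\frac12\int_0^t(Z^2+\zeta^2)\,ds .$$
The variable part of the payment will be $Y_T/\eta_i$. One may think of $\mu/\lambda_i$ as the firm's expectation of $r_j$, weighted by marginal utility.

**Lemma 4.1 (Indifference).** *Assume (4.2), (4.3) and $\mathbb E^0e^{-Y_T}=1$. Let $u$ be bounded and predictable, and let $n_t=\int_0^tuF^j\,ds$. For every stopping time $\tau\le T$,*
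$$\mathbb E^0\exp\Big(-Y_\tau+I^i_\tau(u)+\mu_\tau n_\tau+\tfrac12\Pi_\tau n_\tau^2\Big)\ge1,$$
*with equality if $u=rF^i$ for some $r\in\mathbb R$.*

**Proof.** Under $\mathbb Q=e^{-Y_T}\mathbb P^0$, the processes $B=W^i+\int Z\,dt$ and $\bar B=\bar W^i+\int\zeta\,dt$ are independent Brownian motions. Since $n_t=O(t)$, we have $\Pi_tn_t^2\to0$ as $t\to0$. By Itô's formula,
$$d\Big(I^i+\mu n+\tfrac12\Pi n^2\Big)=dN+\Big[\tfrac12(K_i-\sigma_i^{-2})u^2+\Pi F^jun+\tfrac12\dot\Pi n^2\Big]dt,$$
where $dN=(u/\sigma_i-\gamma n)\,dB+\beta n\,d\bar B$. Add and subtract $\frac12d\langle N\rangle$, and use (4.2). This gives
$$I^i_t(u)+\mu_tn_t+\tfrac12\Pi_tn_t^2=N_t-\tfrac12\langle N\rangle_t+\frac{K_i}2\int_0^t\Big(u-\frac nmF^i\Big)^2ds . \tag{4.4}$$
As $\langle N\rangle$ is bounded, $e^{N-\langle N\rangle/2}$ is a $\mathbb Q$-martingale. The last integral is nonnegative. It vanishes for $u=rF^i$, since then $n=rm$. $\square$

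We use three explicit solutions of (4.2). Write $G=\big(c+\int\sigma_i^2(F^j)^2dt\big)^{-1}$, where $c>0$ and the integral starts at the beginning of the period concerned.

- **Joint mode.** If $F^1=F^2$, take $\beta=0$, $\Pi=G-K_i/m$ and $\gamma=\sigma_iGF^j$.
- **Idle mode.** If $F^i=0$, take $\beta=0$, $\Pi=G$ and $\gamma=\sigma_iGF^j$.
- **Constant mode.** If $\kappa_i<1$ and $\Pi F^j=0$, keep $\Pi$ constant and take
$$\gamma=\sqrt{K_i\kappa_i}\,F^i/m,\qquad \beta=\sqrt{K_i(1-\kappa_i)}\,F^i/m .$$

In the first two modes, (4.3) becomes
$$d(\mu/G)=-\sigma_iF^j\,(dW^i+\sigma_ie_i\,dt). \tag{4.5}$$

Finally, $e^{-Y}$ is a martingale on any interval on which $\sup_t\mathbb E^0e^{c(Z_t^2+\zeta_t^2)}<\infty$ for some $c>0$. This follows from Jensen's inequality and Novikov's condition on short subintervals. We call it the *Gaussian tail criterion*.

## 5 Solution under drift control

We prove Theorem 3.1(ii). By symmetry, it suffices to obtain the rate $H(0,1/(1-\kappa_2))$. Let $\alpha$ be its maximizer.

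### 5.1 The Contract

Let $r_1,r_2$ have the density $p$ of $\mathcal N(0,v)$, with $v$ small. Define
$$V^i_t=\Big(\frac1v+\int_0^t\frac{(F^j)^2}{\sigma_j^2}ds\Big)^{-1},\qquad S^i_t=\int_0^tF^j\Big(\frac{dW^j}{\sigma_j}+\tfrac12\eta_i\epsilon\alpha_i\,ds\Big),$$
and put $\bar\mu^i=\lambda_iV^iS^i$ and $\bar\Pi^i=\lambda_i^2V^i$. Gaussian integration gives
$$\int\Lambda_i(rF^j)\,e^{\lambda_irn}p(r)\,dr=\bar\Lambda_i\exp\big(\bar\mu^i_Tn+\tfrac12\bar\Pi^i_Tn^2\big),$$
where $\log\bar\Lambda_i=\eta_iTg_i(\alpha)+\frac12\log(V^i_T/v)+\frac12V^i_T(S^i_T)^2$. The contract is
$$\xi_i=R_i+\frac1{\eta_i}\big(Y^i_T+\log\bar\Lambda_i\big). \tag{5.1}$$

Suppose that, for both firms, the hypotheses of Lemma 4.1 hold and
$$\mu^i_T=\bar\mu^i_T,\qquad \Pi^i_T=\bar\Pi^i_T\qquad\text{a.s.} \tag{5.2}$$
By (4.1), $e^{\eta_iR_i}\Phi_i$ is then the expectation in Lemma 4.1 with $\tau=T$. Hence $a^i=\alpha_i+r_iF^i$ is an accepted equilibrium. We construct the processes in three periods.

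*Start, $t\in[0,1]$.* Take $F^1=F^2=1$, $\zeta^i=0$, and the joint mode with $c=1/K_i-\sigma_i^2$. This constant is positive because $\kappa_i<1$. Then $m_1=1$ and $\Pi^i_1=0$. By (4.5),
$$\mu^i_1=(1-\kappa_i)\mu^i_0-\kappa_ie_i-K_i\sigma_iW^i_1 .$$
Take $\mu^2_0=0$, and choose $\mu^1_0$ so that $\mu^1_1$ has mean $L:=T^{1/4}$.

*Main period, $t\in[1,T-2]$.* Take $F^1=0$, $F^2=-e_1/L$, and the constant mode with $\Pi^i=0$. For firm 1 take $\zeta^1=0$. Then $\mu^1$ is frozen and
$$Z^1=\sigma_1e_1\,(1-\mu^1_1/L).$$
For firm 2 we have $Z^2=\sigma_2e_2$, and we take $\zeta^2=\sqrt{\kappa_2/(1-\kappa_2)}\,\sigma_2e_2$. This makes $\mu^2$ a $\mathbb P^0$-martingale with variance rate $O(L^{-2})$.

So far all processes are Gaussian and do not depend on $v$. They satisfy
$$\mathbb E^0|\mu_{T-2}|^4=O(L^4+T^2/L^4)=O(T). \tag{5.3}$$

*Settlement, $t\in[T-2,T]$.* It remains to meet (5.2) exactly. A Brownian bridge would do so, but it would destroy the identity $\mathbb E^0e^{-Y_T}=1$. The next lemma achieves both.

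**Lemma 5.1 (Settlement).** *Assume $\lambda_1\lambda_2\ne0$ and $\kappa_1,\kappa_2<1$. For small $v$, the construction extends to $[T-2,T]$, with $|F^i|\le1$ there, so that the hypotheses of Lemma 4.1 and (5.2) hold for both firms. Moreover, with $C$ independent of $T$,*
$$\limsup_{v\to0}\ \mathbb E^0\Big[\Big(\int_{T-2}^T\big(|Z^i|^2+|\zeta^i|^2\big)dt\Big)^2\Big]\le C\big(1+\mathbb E^0|\mu_{T-2}|^4\big).$$

**Proof.** See Appendix A.2.

### 5.2 The Results

We have $\mathbb E^0Y^i_T=\frac12\mathbb E^0\int_0^T(|Z^i|^2+|\zeta^i|^2)\,dt$. The start contributes $O(L^2)$. The settlement contributes $O(\sqrt T)$, by Lemma 5.1 and (5.3). In the main period, firm 1 contributes $O(T/L^2)$, and firm 2 contributes $\sigma_2^2e_2^2/(2(1-\kappa_2))$ per unit of time. Hence, for small $v$,
$$\mathbb E^0Y^1_T=O(\sqrt T),\qquad \mathbb E^0Y^2_T=\frac{T\eta_2^2\sigma_2^2z_2(\alpha)^2}{2(1-\kappa_2)}+O(\sqrt T).$$

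Now fix $T$ and let $v\to0$. Then $\log\bar\Lambda_i\to\eta_iTg_i(\alpha)$ in $L^2(\mathbb P^0)$, and $Y^i_T$ stays bounded in $L^2(\mathbb P^0)$.

Since $F$ is bounded uniformly in $v$, the density of the law of $X$ given $r=(r_1,r_2)$ has second moment at most $e^{C_T|r|^2}$. So the density of the equilibrium law tends to $1$ in $L^2(\mathbb P^0)$. The payments are therefore integrable in equilibrium, and in the limit we may compute expectations under $\mathbb P^0$. By (5.1),
$$\mathcal V^{\rm DC}\ge T\Big(w\cdot\alpha-g(\alpha)-\frac{\eta_2\sigma_2^2z_2(\alpha)^2}{2(1-\kappa_2)}\Big)-R-C\sqrt T .$$
Appendix A.3 proves that $H^{\rm mix}>H^{\rm lin}$ when $H^{\rm lin}<H^{\rm fb}$. This completes the proof of Theorem 3.1(ii). $\square$

## 6 Solution under drift and volatility control

We prove Theorem 3.2. Here $\lambda_i=\frac12\eta_i\epsilon\ne0$ and $\bar W^i=W^j$. Volatility control helps in two ways. Lowering the volatility for a short time makes $\kappa_i$ small at little cost. A firm can also disclose its draw through its quadratic variation.

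### 6.1 The Contract

The parameters are an integer $J$, large numbers $A,L$, and small numbers $v,\Delta$. Divide $[0,T]$ into $J$ equal blocks, and remove $[T-\Delta,T]$ from the last one. For each block, each firm makes an independent draw with the density $p$ of $\mathcal N(0,v)$. It plays $\alpha_i+r_iF^i$, where $r_i$ is its draw for the current block. The processes $m,n,\mu,\Pi$ restart in each block, while $Y^i$ accumulates.

A block consists of a main period followed by three short periods of length $\Delta$. In the main period, $(\alpha,\sigma)$ is a maximizer in (3.2) for the value $\bar w$ that $w$ takes at the start of the block. In the short periods, $\sigma_i=L^{-2}$ and $\alpha=\bar a$, where $\bar a$ solves $z_1(\bar a)=z_2(\bar a)=0$. Thus $e_i=0$ in the short periods.

*Main period and first short period.* Take $F^1=F^2=1$ in the main period and $F^1=F^2=\sqrt{L/\Delta}$ in the first short period. Use the joint mode across both, with $c$ chosen so that $\Pi^i=\lambda_i^2v$ at the end. For small $v$ this gives $c=L/K_i+O(1)>0$. Start from
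$$\mu^i_0=\bar\eta\,\bar w_i-e_i .$$
Take $\zeta^i=\bar\eta\,\bar w_j\sigma_j$ in the main period and $\zeta^i=0$ in the first short period.

*The two turns.* The second short period is the turn of firm 1, and the third is the turn of firm 2. In firm $i$'s turn, firm $j$ has $F^j=0$ and $\zeta^j=0$, and is in idle mode with $\Pi^j$ continuous. Firm $i$ is in constant mode, with
$$F^i=m\sqrt{A/(K_i\Delta)}$$
until $\mu^i$ hits zero, and $F^i=\zeta^i=0$ afterwards.

To specify $\zeta^i$, rescale the turn to $s\in[0,A]$, and rescale the Brownian motions accordingly. Let
$$\Psi(s,y)=\mathbb E\exp\big(-(\mathsf B^y_{A-s})^2/v^2\big),\qquad \psi=\partial_y\log\Psi,$$
where $\mathsf B^y$ is a Brownian motion started at $y$ and absorbed at $0$. In rescaled time, take $\zeta^i=2\psi(s,\mu^i)$. Since $Z^i=0$, equation (4.3) reads, until absorption,
$$d\mu^i=-\sqrt{\kappa_i}\,dW^i+\sqrt{1-\kappa_i}\,(d\bar W^i+2\psi\,ds),\qquad \kappa_i=K_iL^{-4}. \tag{6.1}$$

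For $y\ge0$, $1-\Psi$ is the heat extension of $\mathrm{sgn}(y)(1-e^{-y^2/v^2})$. This function is increasing and has a bounded Lipschitz derivative. Hence $\psi$ is locally Lipschitz on each closed half-line and points toward zero. So (6.1) has a nonexploding strong solution. After the change of measure by $e^{-Y^i}$, the process $\mu^i$ is a stopped Brownian motion, which does not explode either. Thus $e^{-Y^i}$ is a martingale over the turn. In the other periods the Gaussian tail criterion applies, by (4.5), conditionally on the start of the period. Therefore $\mathbb E^0e^{-Y^i_T}=1$.

In idle mode, $1/\Pi^i$ grows by at most $CAL^{-2}$. At the end of the block we therefore have $\Pi^i=\lambda_i^2v\,(1-O(v))\le\lambda_i^2v$. Using the terminal values of the block, let $\nu^i$ be the density of $\mathcal N(\mu^i/\lambda_i,\Pi^i/\lambda_i^2)$. Then
$$\int e^{\lambda_irn}\,\nu^i(r)\,dr=\exp\big(\mu^in+\tfrac12\Pi^in^2\big). \tag{6.2}$$

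*Disclosure.* On $[T-\Delta,T]$, take $F=\zeta=0$ and $\alpha=\bar a$. On $J$ successive subintervals, firm $i$ encodes its draws as constant volatility levels, through a fixed homeomorphism from $\mathbb R$ to $(\bar b_i/2,\bar b_i)$. Let $\hat r_i$ be the draws read from $\langle X^i\rangle$, set to zero if they are unreadable.

*Leaving the schedule.* Let $\tau$ be the first time at which a quadratic variation leaves its schedule, capped at $T-\Delta$. After $\tau$, set $F=\zeta=0$ and $\alpha=\bar a$, so that $Y^i$ is frozen. In an interrupted block, let $\nu^i$ be the density of $\mathcal N(\mu^i_\tau/\lambda_i,\max(\Pi^i_\tau,1)/\lambda_i^2)$. In later blocks, let $\nu^i=p$. The prescribed strategies keep the scheduled volatility and disclose as planned.

Reading $b^i$ from $\langle X^i\rangle$, define the contract by
$$\xi_i=R_i+\int_0^T\phi_i(b^i_t)\,dt+\frac1{\eta_i}\Big(Y^i_T+\log\Lambda_i(\hat r_jF^j)+\sum_{\rm blocks}\log\frac{p(\hat r_j)}{\nu^i(\hat r_j)}\Big). \tag{6.3}$$

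### 6.2 The Results

**Proposition 6.1.** *The prescribed strategies form an accepted equilibrium of (6.3).*

**Proof.** Fix a pure deviation $(\alpha_i+u,b^i)$ of firm $i$. Before $T-\Delta$, the rival's volatility does not depend on its draws. So the law on $[0,T-\Delta]$ with drift $\alpha$ and volatilities $(b^i,\sigma_j)$ does not depend on them either. Call this law $\mathbb P^0$. Under it, $W^1$ and $W^2$ agree up to $\tau$ with independent Brownian motions, and (4.1) holds up to $\tau$.

The rival discloses $\hat r_j=r_j$. Firm $i$'s volatility cost is refunded, and its own disclosure has no other effect on its payment. After $\tau$, its investment cost is at least the refund $g_i(\bar a)$, because $z_i(\bar a)=0$.

In (4.1), the factor $\Lambda_i$ cancels against (6.3). The factor $p/\nu^i$ in (6.3) turns integration against $p$ into integration against $\nu^i$. By (6.2), which holds with "$\ge$" in an interrupted block,
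$$e^{\eta_iR_i}\Phi_i\ge\mathbb E^0\exp\Big(-Y^i_\tau+I^i_\tau(u)+\sum_{\rm blocks}\big(\mu^in+\tfrac12\Pi^in^2\big)\Big).$$
Each term is evaluated at the end of its block or at $\tau$, and later blocks contribute zero. Summing (4.4) over the blocks shows, as in Lemma 4.1, that the right side is at least $1$. All inequalities are equalities for the prescribed strategy, whatever the draws. $\square$

**Upper bound.** The payoffs of the three parties add up to
$$\mathsf S=\int_0^Tw\cdot dX-\int_0^T\Big(g(a)+\sum_i\big(\phi_i(b^i)+\tfrac h2|b^i|^2\big)\Big)dt .$$
By Hölder's inequality, the sum of their certainty equivalents is at most $-\bar\eta^{-1}\log\mathbb Ee^{-\bar\eta\mathsf S}$. The stochastic exponential of $-\bar\eta\sum_i\int w_ib^i\,d\mathsf W^i$ is a martingale, so this quantity is at most $\mathcal V^{\rm fb}+R$. Hence $\mathcal V^{\rm DVC}\le\mathcal V^{\rm fb}$.

**Lower bound.** Fix $J$, and take limits in the order
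$$\Delta\to0,\quad\text{then } v\to0,\quad\text{then } L\to\infty,\quad\text{then } A\to\infty .$$
Let $\mathbb E$ refer to the law under which the draws have density $p$, the volatilities are as prescribed, and the drift is $\alpha$.

Call a family of random variables $U$ *negligible* if $\limsup\mathbb Ee^{\theta U}\le1$ for every $\theta>0$. By Hölder's inequality, finite sums of negligible families are negligible. If $\int Z^2dt$ is negligible, so is $\int Z\,dW$. Below, $M$ denotes variables with $\mathbb Ee^{cM^2}\le C$ uniformly along the limit.

Let
$$Y^*=\bar\eta\int_{\rm main}\bar w\cdot(dX-\alpha\,dt)+\frac{\bar\eta^2}2\int_{\rm main}\sum_i\bar w_i^2\sigma_i^2\,dt,$$
where the integrals run over the main periods. We claim that
$$Y^i_T-Y^*+\sum_{\rm blocks}\log\frac{p(r_j)}{\nu^i(r_j)}\quad\text{is negligible.} \tag{6.4}$$
It suffices to treat one block. We drop the index $i$, and write $\mu_{\rm in}$ and $\mu_{\rm out}$ for the values of $\mu$ at the start and end of firm $i$'s turn.

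*Step 1: the joint mode.* By (4.5), $\sup|\mu-\mu_0|\le M/L$. In the main period, $Z=\sigma_i(\bar\eta\bar w_i+\mu-\mu_0)$. In the first short period, $\int Z^2dt\le L^{-3}\sup\mu^2$. So these two periods contribute a negligible amount to $Y-Y^*$.

*Step 2: the idle mode.* If $\mu$ enters this mode with value $\mu'$, then (4.5) gives
$$\sup|\mu|\le|\mu'|+vM,\qquad \int Z^2dt\le CAL^{-2}\sup\mu^2 .$$
For firm 2 we have $|\mu'|\le M$, so its contribution is negligible. It follows also that $|\mu_{\rm in}|\le M$ for both firms.

For firm 1 we have $\mu'=\mu_{\rm out}$. The variable $\int Z\,dW-v^{-1}\int Z^2dt$ is negligible, by the exponential supermartingale inequality. So the contribution for firm 1 is at most $Cv^{-1}\mu_{\rm out}^2$ plus a negligible term.

*Step 3: the disclosure term.* At the end of the block, $|\mu|\le|\mu_{\rm out}|+vM$ for both firms. We use
$$(\lambda r-\mu)^2\le(1+v^{1/2})\lambda^2r^2+(1+v^{-1/2})\mu^2$$
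and the estimate of $\Pi$ to obtain
$$\log\frac{p(r)}{\nu(r)}\le\frac{(\lambda r-\mu)^2}{2\Pi}-\frac{r^2}{2v}\le Cv^{-1/2}r^2+Cv^{1/2}M^2+Cv^{-3/2}\mu_{\rm out}^2 .$$
The first two terms on the right are negligible, since $r$ has variance $v$.

*Step 4: the firm's own turn.* The function $\Psi$ solves the backward heat equation. By (6.1),
$$d(Y-2\log\Psi)=2\psi\big(\sqrt\kappa\,dW+(1-\sqrt{1-\kappa})\,d\bar W\big)+\big(3-4\sqrt{1-\kappa}\big)\psi^2ds .$$
The quadratic variation rate is at most $8\kappa\psi^2$, and $3-4\sqrt{1-\kappa}\to-1$ as $L\to\infty$. So for each $\theta$ and large $L$, $\exp(\theta(Y-2\log\Psi))$ is a supermartingale.

At the end of the turn, $\Psi=e^{-\mu_{\rm out}^2/v^2}$. At its start, the reflection principle gives
$$\Psi(0,y)\ge\mathbb P\big(|\mathcal N(0,1)|\ge|y|/\sqrt A\big)\ge e^{-C(|y|/\sqrt A+y^2/A)} .$$
Since $|\mu_{\rm in}|\le M$ and $A\to\infty$, the increment of $Y$ over the turn plus $2v^{-2}\mu_{\rm out}^2$ is negligible. For small $v$, this last term absorbs the multiples of $\mu_{\rm out}^2$ left by Steps 2 and 3. This proves (6.4).

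The integrals $\int(F^i/\sigma_i)^2dt$ are bounded independently of $\Delta$ and $v$. Hence $\log\Lambda_i(r_jF^j)-\eta_i\int g_i(\alpha)\,dt$ is negligible, and so is the log-density of the equilibrium law. Output and costs outside the main periods vanish as $\Delta\to0$. By (6.3) and (6.4), the regulator's payoff is at least $\Xi$ minus a negligible term, where
$$\Xi=\int_{\rm main}w\cdot dX-\int_{\rm main}\Big(g(\alpha)+\sum_i\big(\phi_i(\sigma_i)+\tfrac h2\sigma_i^2\big)\Big)dt-R-\Big(\frac1{\bar\eta}-\frac1{\eta_P}\Big)Y^* .$$
The variable $\Xi$ is Gaussian, with bounded mean and variance. By Hölder's inequality,
$$\mathcal V^{\rm DVC}\ge\lim_{\Delta\to0}\Big(\mathbb E\,\Xi-\frac{\eta_P}2\operatorname{Var}\Xi\Big).$$

Finally let $J\to\infty$, so that $\bar w\to w$ uniformly. The regulator's exposure to $dX$ tends to $(\bar\eta/\eta_P)\,w$. The total risk cost per unit of $w_i^2\sigma_i^2$ is then
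$$\frac{\bar\eta^2}2\Big(\frac1{\bar\eta}-\frac1{\eta_P}\Big)+\frac{\bar\eta^2}{2\eta_P}=\frac{\bar\eta}2 .$$
So the lower bound tends to (3.2). This proves Theorem 3.2. $\square$

## 7 Conclusion

With two interacting agents and unbounded efforts and payments, the restriction to pure strategies is a substantive assumption. Under drift control it is without loss in the region of Theorem 3.1(i). Outside that region it costs the regulator an amount proportional to the horizon on long horizons, unless linear contracts are already first best. With volatility control and congestion, admitting mixed equilibria closes the whole gap to the first best.

Two questions remain open. We do not know the exact long-run value in Theorem 3.1(ii). We also do not know how much of the gain survives uniform bounds on efforts or penalties.

## Appendix A. Detailed computations

### A.1 The pure regime

We prove Theorem 3.1(i). Use Section 4 with a constant $\alpha$, and write $\Phi_i(u)$ for the criterion of the pure strategy $\alpha_i+u$. In an equilibrium, almost every pure strategy drawn by firm $i$ minimizes $\Phi_i$, and the minimum is finite.

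*Step 1: if $\kappa_i\ge1$, firm $i$ has at most one minimizer.* The exponent in (4.1) is convex in $u^i$ on every path. If $u$ and $u'$ are minimizers, their midpoint does strictly better unless the exponents at $u$, $u'$ and $(u+u')/2$ coincide almost surely. For $\kappa_i>1$ this forces $u=u'$. For $\kappa_i=1$ it gives, for almost every draw of the rival,
$$\int_0^T(u-u')\big(\sigma_i^{-1}dW^i+(e_i+\lambda_iu^j)\,dt\big)=0 .$$
Girsanov's theorem and the Itô isometry again give $u=u'$.

*Step 2: the same holds if $\lambda_i=0$, or if the rival plays a pure strategy.* In these cases the exponent in (4.1) does not depend on the rival's draw. Let $u$ be a minimizer. Let $\mathbb Q\sim\mathbb P^0$ have density proportional to the integrand of $\Phi_i(u)$ under $\mathbb P^0$. Put
$$B=W^i+\int_0^\cdot\sigma_i\Big(e_i+\lambda_iu^j-\frac{1-\kappa_i}{\sigma_i^2}u\Big)dt .$$
For bounded predictable $y$, with $\mathcal E$ the stochastic exponential,
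$$\frac{\Phi_i(u+y)}{\Phi_i(u)}=\mathbb E^{\mathbb Q}\Big[\mathcal E\Big(\int\frac y{\sigma_i}dB\Big)_T\,e^{\frac12K_i\int_0^Ty^2dt}\Big]. \tag{A.1}$$
Take $y=\theta\mathbf 1_{(0,\tau]}$, where $\tau$ is any stopping time up to which $B$ is bounded. Differentiating at $\theta=0$ gives $\mathbb E^{\mathbb Q}B_\tau=0$. So $B$ is a $\mathbb Q$-local martingale, hence a $\mathbb Q$-Brownian motion. Then (A.1) exceeds $1$ unless $y=0$.

Under the hypothesis of (i), Step 1 or Step 2 shows that one firm plays a pure strategy. Step 2 then shows that the other does too.

*Step 3: the value of pure equilibria.* This step is classical and holds for all parameters. We include it because our class of contracts is large.

Let $a$ be an accepted pure equilibrium, and put $Z=\eta_i\sigma_iz_i(a)$. Then $B=\tilde W+\int Z\,dt$, where $\tilde W$ is a $\mathbb P^a$-Brownian motion. Since $\mathbb E^{\mathbb Q}\mathcal E(\int Z\,dB)_T=1$,
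$$e^{-\eta_iR_i}\ge\Phi_i=\mathbb E^a\exp\Big(-\eta_i\Big(\xi_i-\int_0^Tg_i(a)\,dt\Big)+\int_0^TZ\,d\tilde W+\frac12\int_0^TZ^2dt\Big).$$
Jensen's inequality gives
$$\mathbb E^a\xi_i\ge R_i+\mathbb E^a\int_0^T\Big(g_i(a)+\tfrac12\eta_i\sigma_i^2z_i(a)^2\Big)dt .$$
So the regulator obtains at most $TH^{\rm lin}-R$.

Conversely, let $\alpha$ attain $H^{\rm lin}$, and take the affine contracts
$$\xi_i=R_i+Tg_i(\alpha)+\tfrac T2\eta_i\sigma_i^2z_i(\alpha)^2+\sigma_iz_i(\alpha)W^i_T .$$
At the profile $\alpha$ we have $\Phi_i=e^{-\eta_iR_i}$, and $B$ is a $\mathbb Q$-Brownian motion. By (A.1), $\alpha$ is an accepted equilibrium, and it attains the bound. $\square$

### A.2 The settlement

We prove Lemma 5.1. Shift time so that the period is $s\in[0,2]$, and let $D^i=\mu^i-\bar\mu^i$. We make the planar process $D=(D^1,D^2)$ hit the origin at a time $\tau<2$. After $\tau$ we set $F=\gamma=\beta=\zeta=0$, which preserves (5.2).

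*Step 1: the coefficients.* Before $\tau$, one firm *leads* at each time. Take $F^i=mf^i$, where $f^i=1$ for the leader and $f^i=-\delta$ for the other firm. The constant $\delta\in(0,1)$ is fixed in Step 3. Then $1/m=1+\delta s$, so $m\in[1/3,1]$.

Take $\Pi^i=\min(2s,1)\,\bar\Pi^i$, so that $|\Pi^i|+|\dot\Pi^i|=O(v)$. Equations (4.2) then determine
$$\gamma^i=\sqrt{K_i\kappa_i}\,f^i+O(v),\qquad (\beta^i)^2=K_i(1-\kappa_i)(f^i)^2+O(v).$$
Since $\kappa_i<1$, the last expression is bounded away from zero for small $v$. **We give $\beta^i$ the sign of $\lambda_if^j$.**

The martingale part of $D^i$ under $\mathbb P^0$ is
$$dN^i=-\gamma^i\,dW^i+\beta^i\,d\bar W^i-\lambda_iV^iF^j\sigma_j^{-1}dW^j .$$
Its variance rate is $K_i(f^i)^2+O(v)$. The drift of $\bar\mu^i$ is $O(1+|\bar\mu^i|)$. Given a deterministic rate $\omega_s\ge0$, there is a unique $\zeta^i$ for which (4.3) becomes
$$dD^i=-\omega D^i\,ds+dN^i . \tag{A.2}$$
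It satisfies
$$\zeta^i=-\omega D^i/\beta^i+\tilde\zeta^i,\qquad |Z^i|+|\tilde\zeta^i|\le C\big(1+|D^i|+|\bar\mu^i|\big). \tag{A.3}$$

*Step 2: the stages.* Divide $[0,2)$ into consecutive stages $[s_k,s_{k+1})$, $k\ge1$. Stage $k$ consists of a *reset* followed by an *attempt*, each of length $2^{-k}$.

In the reset, $\omega=4^k$ and firm 1 leads. In the attempt, $\omega=0$. Firm 1 leads until $D^1=0$, then firm 2 leads until $D^2=0$, and they continue to alternate in this way.

The attempt *succeeds* if these rounds accumulate strictly before its end. We then let $\tau$ be the accumulation time. By continuity, $D_\tau=0$. Since $\tau\ge1/2$, we also have $\Pi^i_\tau=\bar\Pi^i_\tau$. All processes are defined by induction on stopping times, so they are adapted to $X$.

*Step 3: one attempt.* Condition on the start of attempt $k$, where $D=d$. Let $\Delta_\ell$ be the length of round $\ell$, cut at the end of the attempt. Let $x_\ell$ be the leader's $|D^i|$ at the start of round $\ell$, set to zero if time has run out.

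For small $v$, the leader's variance rate is at least $K_i/2$, and the other firm's is at most $2K_j\delta^2$. A Brownian hitting time has a finite moment of order $1/4$. A time change therefore gives
$$\mathbb E^0\Delta_\ell^{1/4}\le C\,\mathbb E^0x_\ell^{1/2}.$$
In round $\ell\ge2$, the other firm's coordinate starts from zero. By the Burkholder–Davis–Gundy inequality,
$$\mathbb E^0x_{\ell+1}^{1/2}\le C\delta^{1/2}\,\mathbb E^0\Delta_\ell^{1/4}.$$
For $\ell=1$ there is an additional term $|d|^{1/2}$. These constants depend only on $K_1$ and $K_2$. Fix $\delta$ so that $C^2\delta^{1/2}\le1/2$. Then $\mathbb E^0\sum_\ell\Delta_\ell^{1/4}\le C|d|^{1/2}$.

Failure means $\sum_\ell\Delta_\ell=2^{-k}$, which implies $\sum_\ell\Delta_\ell^{1/4}\ge2^{-k/4}$. Hence
$$\mathbb P^0(\text{attempt }k\text{ fails}\mid\text{its past})\le C\,2^{k/4}|d|^{1/2}. \tag{A.4}$$

*Step 4: the cost.* In this step, constants do not depend on $T$ or on small $v$. Let
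$$\pi_k=\mathbb E^0\big[(1+|D_{s_k}|^4)\mathbf 1_{\{\tau>s_k\}}\big].$$
By (A.2), the conditional fourth moment of $D$ at the end of reset $k$ is at most $C16^{-k}(1+|D_{s_k}|^4)$. By (A.4), the conditional probability that stage $k$ fails is at most $C2^{-k/4}(1+|D_{s_k}|^4)$. The conditional fourth moment of $D_{s_{k+1}}$ is at most $C4^{-k}(1+|D_{s_k}|^4)$. Therefore
$$\pi_{k+1}\le C2^{-k/4}\pi_k .$$
So $\pi_k/\pi_1$ decays faster than any geometric sequence. In particular $\tau<2$ almost surely, and (5.2) holds.

During stage $k$ we have $\mathbb E^0|D_s|^4\le C\pi_k$. By Minkowski's inequality,
$$\Big\|\int_0^2(1+\omega^2)|D|^2ds\Big\|_{L^2(\mathbb P^0)}\le C\sum_k16^k\sqrt{\pi_k}\le C\sqrt{\pi_1}.$$
Since $|\bar\mu^i|\le|\lambda_i|\,v\,|S^i|$, the moments of $\bar\mu^i$ vanish as $v\to0$. Together with (A.3), this gives the estimate in the lemma.

*Step 5: the martingale property.* Fix $i$. Constants may now depend on $v$ and $T$. On each $[0,s_k]$, the processes $D$ and $\bar\mu^i$ have uniformly Gaussian tails. By the Gaussian tail criterion, $e^{-Y^i}$ defines a probability $\mathbb Q$ on the events up to each $s_k$. After $\tau$, the processes $Z^i$ and $\zeta^i$ are bounded. Hence
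$$\mathbb E^0\big[e^{-Y^i_T}\mathbf 1_{\{\tau\le s_k\}}\big]=\mathbb Q(\tau\le s_k),$$
and it suffices to show that $\mathbb Q(\tau>s_k)\to0$.

Under $\mathbb Q$, $\mu^i$ is a martingale with bounded quadratic variation, so its second moment is bounded. Before $\tau$, the coefficient of $d\bar W^i$ in $dN^i$ is $\beta^i(1-\chi)$, where
$$\chi=\frac{\lambda_iV^iF^j\sqrt{1-\varrho^2}}{\sigma_j\beta^i}\ge\chi_0>0 .$$
This lower bound uses $\lambda_i\ne0$ and the sign chosen for $\beta^i$. By (A.2) and (A.3), the $\mathbb Q$-drifts of $D^i$ and $D^j$ are respectively
$$-\chi\omega D^i+O\big(1+|D^i|+|\mu^i|\big),\qquad -\omega D^j+O\big(\omega|D^i|\big)+O\big(1+|D^i|+|\mu^i|\big).$$
For a large constant $\Gamma$, the function $y_s=\mathbb E^{\mathbb Q}\big[\Gamma|D^i_s|^2+|D^j_s|^2\big]$ therefore satisfies
$$\dot y\le-c\,\omega y+C(1+y)$$
for some $c>0$. So $y$ is bounded on $[0,2)$, and $y\le C4^{-k}$ at the end of reset $k$.

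Let $\mathbb Q_k$ follow $\mathbb Q$ until the end of reset $k$, and $\mathbb P^0$ afterwards. By (A.4),
$$\mathbb Q_k(\tau>s_{k+1})\le C2^{-k/4}.$$
During the attempt $\omega=0$. So by (A.3), the relative entropy of $\mathbb Q$ with respect to $\mathbb Q_k$ up to $s_{k+1}$ is at most $C2^{-k}$. Pinsker's inequality gives $\mathbb Q(\tau>s_{k+1})\le C2^{-k/4}\to0$. $\square$

### A.3 Comparison of the rates

Rescale the efforts so that $q_1=q_2=1$. Then $|\epsilon|<1$, and the penalty in $H$ becomes $\frac12\sum_i\theta_i\kappa_iz_i^2$. Let $z^*$ be the vector of marginal costs at the first-best effort. In the variable $z=z(a)$,
$$w\cdot a-g(a)=H^{\rm fb}-\tfrac12(z-z^*)^\top\mathbf C^{-1}(z-z^*).$$
The matrix $\mathbf C$ has eigenvectors $(1,\pm1)$ and eigenvalues $(1\pm\epsilon/2)^2/(1\pm\epsilon)\ge1$. Hence
$$\mathbf C_{11}=\mathbf C_{22}\ge1+|\mathbf C_{12}| .$$

Put $\mathbf M=\mathbf C+\mathrm{diag}(1/\kappa_1,1/\kappa_2)$ and $d_i=\sqrt{\mathbf M_{ii}-1}$. Minimizing the quadratic forms gives
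$$H^{\rm fb}-H^{\rm lin}=\tfrac12\,z^{*\top}\mathbf M^{-1}z^*,\qquad H^{\rm fb}-H^{\rm mix}=\tfrac12\min_i\,(z_i^*/d_i)^2 .$$
If $H^{\rm lin}<H^{\rm fb}$, then $z^*\ne0$. Since $\kappa_i<1$, we have $d_1d_2>\mathbf C_{11}\ge1+|\mathbf C_{12}|$. Let $y\in\{-1,1\}^2$ carry the signs of $z^*$. Then
$$y^\top\mathbf My\le d_1^2+d_2^2+2+2|\mathbf C_{12}|<(d_1+d_2)^2 .$$
By the Cauchy–Schwarz inequality,
$$z^{*\top}\mathbf M^{-1}z^*\ge\frac{(y\cdot z^*)^2}{y^\top\mathbf My}>\Big(\frac{|z_1^*|+|z_2^*|}{d_1+d_2}\Big)^2\ge\min_i\Big(\frac{z_i^*}{d_i}\Big)^2 .$$
Thus $H^{\rm mix}>H^{\rm lin}$. $\square$
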